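# The Price of Robustness in Distributionally Robust Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust modified policy iteration, introduced by Smirnova, Dohmatob and Mary, evaluates each policy against the worst policy in a Kullback–Leibler ball around it. We determine what this caution costs. Without regularization, convergence is geometric for arbitrary radii, so the polynomial term in their main theorem can be deleted. At entropy temperature $\alpha>0$, we prove a finite-time bound that gives the exact worst-case rate and leading constant for their count-based radii. For radii bounded by $\epsilon$, we find a transition. The worst-case asymptotic loss is $\Theta(\alpha\epsilon/(1-\gamma))$ below a critical radius and $\Theta(\alpha\epsilon/(1-\gamma)^2)$ above it. For every evaluation depth $m\ge2$, the critical radius is of order $1-\gamma$ up to a squared logarithm, and the logarithm disappears when $m\ge1/(1-\gamma)$. We also show that the original safety inequality can fail, and replace it by a computable lower bound on the return of every policy in the ball.

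## 1 Introduction

An agent that overrates its current policy can drive a system into poor states. Evaluating each policy pessimistically offers some protection. To choose the amount of pessimism, one needs to know how much it slows learning.

We study this question for the scheme of Smirnova, Dohmatob and Mary (2019), hereafter SDM. It is a form of modified policy iteration (MPI) in which an adversary may move the evaluated policy within a Kullback–Leibler (KL) ball. With $S$ states, visit counts $n_t(s)$ and constants $C,\eta>0$, their radii at iteration $t\ge1$ are
$$\epsilon_t(s)=C\,n_t(s)^{-\eta}\ \text{ if } n_t(s)\ge t/S,\qquad \epsilon_t(s)=0\ \text{ otherwise.}\tag{1}$$
Their Theorem 1 states that the robust iterates stay below those of exact MPI, and that
$$\|V_N-V^\star\|_\infty\le\frac{4R_{\max}}{(1-\gamma)^2}\;O\!\left(\frac{CS^\eta}{(1-\gamma)N^\eta}\right)+\frac{2\gamma^N}{1-\gamma}\|V_0-V^\star\|_\infty .\tag{2}$$
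They extend the convergence claim to the entropy-regularized scheme, on which their practical algorithm is built.

The closest general results concern approximate MPI (Scherrer et al., 2015; Geist et al., 2019; Smirnova and Dohmatob, 2019). They charge $\epsilon'/(1-\gamma)^2$ for a persistent error $\epsilon'$ in the greedy step, with or without regularization. We show that a KL adversary causes this quadratic amplification only when its radius is large enough, and we locate that radius.

Our contributions are the following.

- We prove a finite-time bound for every temperature $\alpha\ge0$, depth $m$ and initial value (Theorem 1). For $\alpha=0$ the first term of (2) vanishes. For $\alpha>0$ the loss is at most $(1+o(1))\,\alpha CS^\eta/((1-\gamma)N^\eta)$, and this constant is attained (Corollary 1).
- We give matching upper and lower bounds on both sides of a critical radius close to $1-\gamma$ (Theorem 2). Below it, they save a factor of order $1/(1-\gamma)$ over the general theory.
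- We give a counterexample to the safety inequality of SDM and prove a guarantee on actual returns in its place.

## 2 Preliminaries

Consider a Markov decision process (MDP) with finite state and action spaces, transition kernel $P$, reward $r$ and discount $\gamma\in(0,1)$. Fix a depth $m\in\{1,2,\dots,\infty\}$, with $\gamma^\infty=0$, and set
$$H=\frac1{1-\gamma},\qquad \beta=\frac{\gamma^m}{1-\gamma^m}.$$
Norms are supremum norms, inequalities between functions hold state-wise, and scalars are identified with constant functions.

Write $\mathbb E_s^\mu f$ for the mean of $f(s')$ when $a\sim\mu(\cdot|s)$ and $s'\sim P(\cdot|s,a)$. Let $\mathrm{KL}_s(\mu\|\pi)=D_{\rm KL}(\mu(\cdot|s)\|\pi(\cdot|s))$. The Donsker–Varadhan inequality, applied to the laws of $(a,s')$, reads
$$\mathbb E_s^\mu f\le \mathrm{KL}_s(\mu\|\pi)+\log\mathbb E_s^\pi e^{f}.\tag{3}$$

Let $Q_V(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s')$. At temperature $\alpha\ge0$ the Bellman operators are
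$$[\mathcal T^\mu V](s)=\sum_a\mu(a|s)\big(Q_V(s,a)-\alpha\log\mu(a|s)\big),\qquad \mathcal T^\star V=\max_\mu\mathcal T^\mu V .$$
They are monotone $\gamma$-contractions, with fixed points $V^\mu\le V^\star$ (Geist et al., 2019). These values include the entropy bonus when $\alpha>0$.

The set of maximizing policies is denoted by $\mathcal G(V)$. It does not change when a constant is added to $V$. For $\alpha>0$ its only element is the Boltzmann policy
$$\pi(a|s)=\exp\big((Q_V(s,a)-[\mathcal T^\star V](s))/\alpha\big).\tag{4}$$
Dividing rewards and values by $\alpha$ reduces any $\alpha>0$ to $\alpha=1$.

## 3 Distributionally robust policy iteration

Section 3.1 defines the scheme and records two elementary properties. Section 3.2 gives the finite-time bound and the safety guarantee. Section 3.3 describes the worst case when the radii do not vanish. As in the theorem of SDM, all operators are applied exactly.

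### 3.1 Adversarial Bellman operator

**Definition 1.** Let $\pi$ be a policy and let $\epsilon(s)\in[0,\infty)$ be radii. For each state, take a nonempty closed set of action distributions with $\mathrm{KL}_s(\mu\|\pi)\le\epsilon(s)$, and let $\mathcal K$ be the product of these sets. The associated *adversarial operator around $\pi$* is $\mathcal RV=\min_{\mu\in\mathcal K}\mathcal T^\mu V$.

The operator $\mathcal R$ is monotone, satisfies $\mathcal R(V+c)=\mathcal RV+\gamma c$ for constants $c$, and is bounded above by $\mathcal T^\star$. We study the scheme
$$\pi_{t+1}\in\mathcal G(V_t),\qquad V_{t+1}=\mathcal R_t^{\,m}V_t,\tag{5}$$
where $\mathcal R_t$ is adversarial around $\pi_{t+1}$, with set $\mathcal K_t$ and radii $\epsilon_t$.

Full balls give the scheme of SDM for $\alpha=0$ and their soft scheme for $\alpha>0$. Singletons cover the variant in which the adversarial policy is computed once and then used for $m$ steps.

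**Lemma 1.** *Let $\pi\in\mathcal G(V)$. If $\mathrm{KL}_s(\mu\|\pi)<\infty$, then*
$$[\mathcal T^\mu V](s)=[\mathcal T^\star V](s)-\alpha\,\mathrm{KL}_s(\mu\|\pi).\tag{6}$$
*If $\alpha=1$, then also*
$$[\mathcal T^\star V-V^\star](s)\ge-\log\mathbb E_s^\pi e^{-\gamma(V-V^\star)}.\tag{7}$$

*Proof.* For $\alpha>0$, the standard identity (6) follows by substituting (4). For $\alpha=0$, a finite divergence confines $\mu$ to the support of $\pi$, which consists of greedy actions. For (7), formula (4) gives
$$e^{[V^\star-\mathcal T^\star V](s)}=\sum_a\pi(a|s)e^{Q_{V^\star}(s,a)-Q_V(s,a)}.$$
Now apply Jensen's inequality over the next state. ∎

The next lemma adapts the classical monotonicity argument for MPI (Puterman and Shin, 1978), combined with a shift by constants (see Canbolat and Rothblum, 2013).

**Lemma 2.** *Let $W\le\mathcal T^\star W$. Let $\mathcal R$ be adversarial around some $\pi\in\mathcal G(W)$, with radii at most $(1-\gamma)x$. Then $\mathcal R^k(W-\alpha x)$ is nondecreasing in $k\ge0$, and $W^+:=\mathcal R^m(W-\alpha x)$ satisfies*
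$$\mathcal T^\star W-\alpha x\le W^+\le\mathcal T^\star W^+,\qquad W^+\le V^\mu\quad\text{for all }\mu\in\mathcal K.$$

*Proof.* By (6), $\mathcal R(W-\alpha x)\ge\mathcal T^\star W-\alpha x\ge W-\alpha x$. Monotonicity gives the first claim and the lower bound on $W^+$. It also gives $W^+\le\mathcal RW^+\le\mathcal T^\mu W^+\le\mathcal T^\star W^+$ for $\mu\in\mathcal K$. Iterating $\mathcal T^\mu$ yields $W^+\le V^\mu$. ∎

### 3.2 Distributionally robust policy evaluation

The loss is governed by the normalized radius $x=\epsilon/(1-\gamma)$. Define
$$\Phi_m(x)=x\,\min\left\{H-\beta,\ \ \left(\frac{1+\sqrt{x/(1-\gamma^m)}}{1-x}\right)^{2}\right\},\tag{8}$$
where the second entry is omitted if $x\ge1$. The first entry is a bound of the classical type. The improvement comes from the second, which tends to $1$ as $x\to0$.

**Theorem 1 (Convergence and safety).** *Run (5) with any $\alpha\ge0$, depth $m$, radii and initial value. Let $\ell_t=V_t-V^\star$.*

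**(A) Sub-optimality bound.** *For $0\le n<N$ and $x=H\max_{n\le t<N}\|\epsilon_t\|$,*
$$\|\ell_N\|\le\alpha\,\Phi_m(x)+\frac{2\gamma^{N-n}}{1-\gamma}\|\ell_n\|.$$

**(B) Safety guarantee.** *Set $\sigma_0=H\|(V_0-\mathcal T^\star V_0)_+\|$ and $\sigma_{t+1}=\gamma^m(\sigma_t+\alpha H\|\epsilon_t\|)$. For every $t\ge0$,*
$$V_{t+1}-\sigma_{t+1}\le V^\mu\le V^\star\qquad\text{for all }\mu\in\mathcal K_t .$$

*Proof.* See Appendix A.1. ∎

**Corollary 1 (Count-based radii).** *Use the radii (1), with any finite $\epsilon_0$. If $\alpha=0$, then $\|\ell_N\|\le2\gamma^N\|\ell_0\|/(1-\gamma)$. If $\alpha>0$, then*
$$\limsup_{N\to\infty}N^\eta\|\ell_N\|\le\frac{\alpha CS^\eta}{1-\gamma},\qquad \|V^\star-V^{\pi_N}\|=O(N^{-2\eta}).$$
*For all $\alpha>0$, $\gamma$, $m$, $C$, $S$ and $\eta$, some MDP and visit counts give equality in the bound on the limit superior.*

*Proof.* See Appendix A.1. ∎

**Remark.** Compared with (2), the factor $4R_{\max}/(1-\gamma)^2$ is replaced by $\alpha$. The proof of (2) replaces $\sqrt{\epsilon_t}$ by $\epsilon_t$ after Pinsker's inequality, so that argument supports only the exponent $\eta/2$. Corollary 1 establishes the exponent $\eta$. The case $\alpha=0$ is the easy one, because the adversary can only reweight tied actions.

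**Remark.** The margin $\sigma_{t+1}$ is zero if $m=\infty$. It is also zero if $\alpha=0$ and $V_0\le\mathcal T^\star V_0$. In these cases the iterate itself bounds from below the return of every policy available to the adversary.

**Remark (Robust iterates can exceed exact ones).** The comparison with exact MPI in part (B) of the theorem of SDM is false in general. Take $\alpha=0$, $m=\infty$, $V_0=0$ and full balls, and split ties uniformly. Let $s_+$ and $s_-$ be absorbing, with rewards $1-\gamma$ and $0$. Three more states have two actions each, with zero reward unless stated.

- From $s_0$, the agent moves to $s_1$ or to $s_2$.
- From $s_1$, it moves to $s_-$ or to a uniformly random element of $\{s_+,s_-\}$.
- From $s_2$, it moves to $s_+$, or it collects $c$ and moves to $s_-$.

The first exact evaluation gives $s_1$ the value $\gamma/4$. With any positive radius, the robust evaluation gives some $c'\in[0,\gamma/4)$. Choose $c\in(c',\gamma/4)$, so that both give $s_2$ the value $c$. In the second iteration, exact MPI goes from $s_0$ to $s_1$ and obtains $\gamma^2/2$. The robust scheme goes to $s_2$ and obtains the larger value $\gamma^2$.

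### 3.3 Critical radius for entropy-regularized policies

Fix $\alpha>0$, $\gamma$, $m$ and a scalar $\epsilon>0$. Define the worst-case asymptotic loss
$$\Lambda=\sup\ \limsup_{N\to\infty}\|V_N-V^\star\|,$$
where the supremum is over all finite MDPs and all runs of (5) with $\|\epsilon_t\|\le\epsilon$ for every $t$.

At a fixed depth such as $m=2$, Theorem 1 gives $\Lambda=O(\alpha\epsilon H)$ only for $\epsilon=O(H^{-2})$. A different argument extends this range to nearly $H^{-1}$ at every depth, and a matching construction shows that it ends there.

**Theorem 2 (Critical radius).** *Let $x=\epsilon/(1-\gamma)$.*

**(A) Small radii.** *Suppose that $x\le\big(50\log_2(2\min\{m,H\})\big)^{-2}$, or that $m\ge H$ and $x\le1/4$. Then*
$$\frac{\alpha\epsilon}{1-\gamma}\le\Lambda\le\frac{5\alpha\epsilon}{1-\gamma}.$$

**(B) Large radii.** *If $m\ge2$ and $x\ge10$, then*
$$\frac{\alpha\epsilon}{10(1-\gamma)^2}\le\Lambda\le\frac{\alpha\epsilon}{(1-\gamma)^2}.$$

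**(C) Extreme depths.** *If $m=1$, then $\Lambda=\alpha x$ for all $x$. If $m=\infty$, put $\chi=\gamma x\tanh(\gamma x/2)$. Then*
$$\Lambda\le\frac{\alpha x}{(1-\sqrt x)^2}\ \ \text{ for }x<1,\qquad \Lambda\ge\frac{\alpha(\chi-1-\log\chi)}{1-\gamma}\ \ \text{ for }\chi>1.$$

*The lower bounds hold with full balls, three actions and deterministic transitions.*

*Proof.* See Appendices A.2 and A.3. ∎

**Remark.** Take $m=\infty$, fix $x$ and let $\gamma\to1$. The loss stays bounded if $x<1$, and grows linearly in $H$ if $x\ge1.55$. The location of the transition does not depend on the temperature.

**Remark.** The upper bounds allow singleton sets $\mathcal K_t$. By (6), they therefore apply to the value iterates of entropy-regularized MPI with arbitrary greedy-step errors of size at most $\alpha\epsilon$ and no evaluation error.

## 4 Related work

**Approximate MPI.** Scherrer et al. (2015) analyze error propagation in MPI, and Geist et al. (2019) obtain the same bounds with regularization. Smirnova and Dohmatob (2019) derive rates for the value iterates when the errors vanish. These bounds are quadratic in the horizon for persistent errors. Without regularization, the quadratic factor is tight for evaluation errors (Bertsekas and Tsitsiklis, 1996; Lesner and Scherrer, 2013). Our lower bound borrows from those examples the idea of repeatedly luring the agent into a costly action. Vieillard et al. (2020) obtain a linear horizon factor for a different algorithm, which penalizes the divergence between successive policies.

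**Entropy-regularized policy iteration.** Cen et al. (2022) and Li et al. (2023) prove local quadratic convergence of the unperturbed method. The policy rate in Corollary 1 uses the same standard second-order effect. The value bounds in Theorems 1 and 2 are global and allow a persistent adversary. Chan et al. (2022) study when reducing the divergence to the Boltzmann policy improves the return. Jiao et al. (2026) propagate KL errors of the policy update in continuous-time control.

**Robust and adversarial RL.** Robust dynamic programming usually perturbs the transitions (Iyengar, 2005). This includes robust MPI (Kaufman and Schaefer, 2013) and recent regularized methods (Cui et al., 2025; Lin et al., 2026). Tessler et al. (2019) perturb the actions and solve the resulting game. In (5) the improvement step ignores the adversary, and the target is the nominal optimum.

## 5 Conclusion

Without regularization, KL robustness in policy space preserves the geometric rate of MPI. With regularization, its worst-case cost is of order $\alpha\epsilon/(1-\gamma)$ until the radius approaches $1-\gamma$. Beyond that radius, any evaluation depth above one can lose a further factor of the horizon.

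Three questions remain open. We do not know whether the logarithm in Theorem 2(A) is necessary. For $m=\infty$, the critical value of $x$ is located only within $[1,1.55]$. Finally, the quadratic lower bound switches radii between $0$ and $\epsilon$, so it does not settle the case of full balls with a constant radius.

## References

- Bertsekas, D. and Tsitsiklis, J. *Neuro-Dynamic Programming*. Athena Scientific, 1996.
- Canbolat, P. and Rothblum, U. (Approximate) iterated successive approximations algorithm for sequential decision processes. *Annals of Operations Research*, 2013.
- Cen, S., Cheng, C., Chen, Y., Wei, Y. and Chi, Y. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 2022.
- Chan, A. et al. Greedification operators for policy optimization: investigating forward and reverse KL divergences. *JMLR*, 2022.
- Cui, M. et al. DR-SAC: distributionally robust soft actor-critic for reinforcement learning under uncertainty. arXiv:2506.12622, 2025.
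- Geist, M., Scherrer, B. and Pietquin, O. A theory of regularized Markov decision processes. *ICML*, 2019.
- Iyengar, G. Robust dynamic programming. *Mathematics of Operations Research*, 2005.
- Jiao, Y. et al. Policy and value iteration for entropy-regularized stochastic control. arXiv:2611.34002, 2026.
- Kaufman, D. and Schaefer, A. Robust modified policy iteration. *INFORMS Journal on Computing*, 2013.
- Lesner, B. and Scherrer, B. Tight performance bounds for approximate modified policy iteration with non-stationary policies. arXiv:1304.5610, 2013.
- Li, Z. et al. Bridging the gap between Newton–Raphson method and regularized policy iteration. arXiv:2310.07211, 2023.
- Lin, H. et al. Robust regularized policy iteration under transition uncertainty. arXiv:2603.09344, 2026.
- Puterman, M. and Shin, M. Modified policy iteration algorithms for discounted Markov decision problems. *Management Science*, 1978.
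- Scherrer, B., Ghavamzadeh, M., Gabillon, V., Lesner, B. and Geist, M. Approximate modified policy iteration and its application to the game of Tetris. *JMLR*, 2015.
- Smirnova, E. and Dohmatob, E. On the convergence of approximate and regularized policy iteration schemes. arXiv:1909.09621, 2019.
- Smirnova, E., Dohmatob, E. and Mary, J. Distributionally robust reinforcement learning. arXiv:1902.08708, 2019.
- Tessler, C., Efroni, Y. and Mannor, S. Action robust reinforcement learning and applications in continuous control. *ICML*, 2019.
- Vieillard, N. et al. Leverage the average: an analysis of KL regularization in reinforcement learning. *NeurIPS*, 2020.

## A Appendix

Throughout, $\epsilon$ without a subscript is the scalar $(1-\gamma)x$. Auxiliary notation is local to each subsection.

### A.1 Convergence and safety

The main step is a one-iteration estimate. Its proof shows that states whose loss is near the maximum collect enough Bellman residual during evaluation to pay for the adversary.

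**Lemma 3.** *In the setting of Lemma 2, let $L^\star=\alpha(\Phi_m(x)+\beta x)$. If $V^\star-W\le L$ for a constant $L\ge L^\star$, then*
$$V^\star-W^+\le\gamma L+(1-\gamma)L^\star.$$

*Proof.* Lemma 2 gives $V^\star-W^+\le\gamma L+\alpha x$. This proves the claim if $\alpha x=0$, or if the first entry attains the minimum in (8). So assume that $\alpha=1$, that $0<x<1$, and that the second entry attains it.

*Parameters.* Put
$$q=\sqrt{(1+\beta)x},\qquad p=\frac{x+q}{1+q}\in(x,1),\qquad \lambda=\frac p{1-p},$$
and let $y=(1-\gamma)L$ and $y^\star=(1-\gamma)L^\star$. Then
$$\begin{aligned}\frac{px}{p-x}\Big(\frac1{1-p}+\beta\Big)-\beta x&=\frac x{1-x}\Big(\frac x{p-x}+\frac1{1-p}\Big)+\frac{\beta x^2}{p-x}\\&\le\frac x{1-x}\Big(\frac{q^2}{p-x}+\frac1{1-p}\Big)=\frac{x(1+q)^2}{(1-x)^2}=\Phi_m(x).\end{aligned}$$
Hence $(p-x)y^\star/p\ge(\lambda+1+\beta)\epsilon$.

For integers $0\le k\le m$, let $\theta_k=(1+\beta)(1-\gamma^k)x\le x$. Since $\theta_{k+1}=\gamma\theta_k+(1+\beta)\epsilon$, for $k<m$ we have
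$$(p-\theta_{k+1})e^{y^\star/p}\ge p-\theta_{k+1}+(p-x)y^\star/p\ge p-\gamma\theta_k+\lambda\epsilon .$$
In terms of $h(z)=p(1-e^{-z/p})$, this says
$$h(y^\star)+e^{-y^\star/p}(\gamma\theta_k-\lambda\epsilon)\ge\theta_{k+1}.\tag{9}$$

On $[0,\infty)$ the function $h$ is increasing, concave and $1$-Lipschitz, with $h(0)=0$. The function
$$\varphi(v)=e^{h(-\log v)/\lambda}=e^{(1-p)(1-v^{1/p})}$$
is concave on $(0,1]$, because $\varphi''(v)=\lambda^{-2}(v^{2/p-2}-v^{1/p-2})\varphi(v)\le0$.

*Induction.* Let $d=W-V^\star+L\ge0$ and $B_k=\mathcal R^k(W-x)-(W-x)$. By Lemma 2, $B_k\ge0$. We claim that
$$B_k+h(d)\ge\theta_k\qquad\text{for all integers }0\le k\le m.\tag{10}$$
This holds for $k=0$. Assume it for some $k<m$, and fix a state $s$. Let $\mu\in\mathcal K$ attain the minimum in the $(k+1)$-th application of $\mathcal R$. Define the nonnegative numbers
$$b=[\mathcal T^\star W-W](s),\qquad G=\gamma\,\mathbb E_s^\mu B_k,\qquad \zeta=-\log\mathbb E^\pi_se^{-\gamma d}.$$
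By (6) and (7), respectively,
$$B_{k+1}(s)\ge b+G,\qquad d(s)+b\ge y+\zeta.\tag{11}$$
Concavity of $h$, inequality (3) and concavity of $\varphi$ give
$$\gamma\,\mathbb E_s^\mu h(d)\le\mathbb E_s^\mu h(\gamma d)\le\lambda\epsilon+\lambda\log\mathbb E_s^\pi\varphi(e^{-\gamma d})\le\lambda\epsilon+h(\zeta).$$
Together with (10), this yields $G+h(\zeta)\ge\gamma\theta_k-\lambda\epsilon$. Now use the identity $h(y^\star+\zeta)=h(y^\star)+e^{-y^\star/p}h(\zeta)$, the bound $G\ge0$, and (9):
$$G+h(y^\star+\zeta)\ge h(y^\star)+e^{-y^\star/p}\big(G+h(\zeta)\big)\ge\theta_{k+1}.\tag{12}$$
By (11), the Lipschitz property and (12),
$$B_{k+1}(s)+h(d(s))\ge G+h(d(s)+b)\ge\theta_{k+1}.$$
This proves (10).

*Conclusion.* Since $h(z)\le z$, inequalities (11) and (12) also give
$$B_{k+1}(s)+d(s)\ge G+y+\zeta\ge y-y^\star+\theta_{k+1}.$$
Take $k=m-1$, or let $k\to\infty$ if $m=\infty$. Then $\theta_{k+1}$ equals or tends to $x$, so
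$$W^+-V^\star+L=B_m+d-x\ge y-y^\star .$$
This is the claim. ∎

**Proof of Theorem 1.**

*Part (A).* By restarting the scheme we may take $n=0$. The definition of $\sigma_0$ ensures that $V_0-c\le\mathcal T^\star(V_0-c)$ for every constant $c\ge\sigma_0$. Also $\sigma_0\le(1+\gamma)H\|\ell_0\|$.

Set $W_t=V_t-\alpha\beta x-(\gamma^m)^t\sigma_0$, with $0^0=1$. Since $\gamma^m(1+\beta)=\beta$, we have $W_{t+1}=\mathcal R_t^m(W_t-\alpha x)$. Lemma 2 shows by induction that $W_t\le\mathcal T^\star W_t$. Lemma 3 then shows by induction that
$$V^\star-W_t\le L^\star+\gamma^t(\|\ell_0\|+\sigma_0).$$
Therefore $V^\star-V_N\le\alpha\Phi_m(x)+2H\gamma^N\|\ell_0\|$. In the other direction, $\mathcal R_t\le\mathcal T^\star$ gives $V_N\le(\mathcal T^\star)^{mN}V_0\le V^\star+\gamma^N\|\ell_0\|$.

*Part (B).* Apply Lemma 2 inductively with $W=V_t-\sigma_t$ and $x=H\|\epsilon_t\|$. For these choices $W^+=V_{t+1}-\sigma_{t+1}$. ∎

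**Proof of Corollary 1.** The case $\alpha=0$ is immediate, so let $\alpha>0$. The radii satisfy $\|\epsilon_t\|\le CS^\eta t^{-\eta}$ for $t\ge1$. Theorem 1 with $n=0$ shows that $(\ell_t)$ is bounded. Apply it again with $n=N-\lceil\sqrt N\rceil$. Then $x\le(1+o(1))HCS^\eta N^{-\eta}$ and $\Phi_m(x)\le(1+o(1))x$, while the geometric term is $o(N^{-\eta})$. This proves the bound on the limit superior.

For equality, use full balls and let each state be absorbing with two identical actions. Let one state $s$ have $n_t(s)=\lceil t/S\rceil$. Once $\epsilon_t(s)\le\log2$, the adversary reaches the boundary of the ball. By (6), the loss $u_t=-\ell_t(s)$ then satisfies
$$u_{t+1}=\gamma^mu_t+(1-\gamma^m)\alpha H\epsilon_t(s).$$
Hence $u_N\sim\alpha HCS^\eta N^{-\eta}$.

Finally, let $\pi=\pi_{N+1}$, $\pi^\star\in\mathcal G(V^\star)$ and $f=(Q_{V^\star}-Q_{V_N})(s,\cdot)/\alpha$. Hoeffding's lemma gives
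$$\mathrm{KL}_s(\pi\|\pi^\star)=\log\sum_a\pi(a|s)e^{f(a)}-\sum_a\pi(a|s)f(a)\le\frac{\|\ell_N\|^2}{2\alpha^2}.$$
By (6), $\|V^\star-V^\pi\|\le H\|V^\star-\mathcal T^\pi V^\star\|\le H\|\ell_N\|^2/(2\alpha)=O(N^{-2\eta})$. ∎

### A.2 Small radii at finite depth

**Lemma 4.** *If $m<\infty$ and $x\le(50\log_2(2m))^{-2}$, then $\Lambda\le5\alpha x$.*

We follow the last $m+1$ intermediate values at each state. One evaluation step averages this vector over next states, up to errors controlled by variances. A concave potential absorbs those variances. It is built from the dyadic decomposition familiar from the Rademacher–Menshov inequality.

*Proof.* Take $\alpha=1$. Subtracting a constant from $V_0$ changes neither the policies nor the asymptotic loss, so assume $V_0\le\mathcal T^\star V_0$. Define
$$U_0=V_0,\qquad U_{k+1}=\mathcal R_{\lfloor k/m\rfloor}U_k .$$
Then $U_{tm}=V_t$ and $U_k\le V^\star$. The sequence is bounded, since rewards and entropies are bounded. Put $L_\infty=\limsup_k\|V^\star-U_k\|$, fix $L>L_\infty$, and let $y=(1-\gamma)L$.

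*Step 1: increments.* Fix a state $s$. For any functions $F,F'$, the policy $\mu\in\mathcal K_t$ that attains $\mathcal R_tF$ satisfies
$$[\mathcal R_tF-\mathcal R_tF'](s)\ge\gamma\,\mathbb E^\mu_s[F-F'].\tag{13}$$
For $t\ge1$, let $\kappa=\max_{\mu\in\mathcal K_{t-1}}\mathrm{KL}_s(\mu\|\pi_{t+1})$. The maximum is finite and attained at some $\nu$, because $\pi_{t+1}$ has full support. By (6),
$$U_{tm+1}(s)\ge[\mathcal T^\star U_{tm}](s)-\epsilon=[\mathcal T^\nu U_{tm}](s)+\kappa-\epsilon .$$
Since $U_{tm}\le\mathcal T^\nu U_{tm-1}$, it follows that
$$[U_{tm+1}-U_{tm}](s)\ge\kappa-\epsilon+\gamma\,\mathbb E_s^\nu[U_{tm}-U_{tm-1}].\tag{14}$$

Let $(c_k)$ be the $m$-periodic sequence with $c_k=\epsilon\gamma^{k-1}/(1-\gamma^m)$ for $1\le k\le m$. Its sum over a period is $x$, and
$$c_{k+1}=\gamma c_k+\epsilon\,\mathbf 1\{m\text{ divides }k\}.\tag{15}$$
We have $U_1-U_0\ge-\epsilon\ge-c_1$. By (13)–(15) and induction, $U_k-U_{k-1}+c_k\ge0$ for all $k\ge1$.

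*Step 2: windows.* For $k\ge m$, define $w_k(s)\in\mathbb R^{m+1}$ by
$$w_{k,i}=U_{k-i}-V^\star+L+\sum_{l=i}^{m-1}c_{k-l},\qquad 0\le i\le m .$$
From now on $k$ is large, so that $w_{k,m}\ge0$. By Step 1, $w_{k,0}\ge\dots\ge w_{k,m}\ge0$. Set
$$J=\lfloor\log_2m\rfloor+1,\qquad \lambda=168J,\qquad \delta=\frac1{6\lambda J}=\frac1{1008J^2}.$$
Let $\hat w_k=\min(w_k,\delta)$, coordinate by coordinate. Clipping increases neither the coordinates nor the differences $w_{k,i}-w_{k,i'}$ for $i\le i'$.

Fix $s$ and $k=tm+j$ with $0\le j<m$. Write $w=w_{k+1}(s)$ and $Z=\gamma\hat w_k(s')$. Unmarked expectations and variances refer to $\mathbb E_s^{\pi_{t+1}}$. The following four inequalities hold:
$$\begin{aligned}
w_j&\ge y-\log\mathbb Ee^{-Z_j},\\
w_i-w_{i'}&\ge\mathbb E^\mu_s[Z_i-Z_{i'}]&&\text{for }i\le i'\le j,\text{ with }\mathrm{KL}_s(\mu\|\pi_{t+1})\le\epsilon,\\
w_i-w_{i'}&\ge\mathbb E^\mu_s[Z_i-Z_{i'}]&&\text{for }j<i\le i',\text{ with }\mathrm{KL}_s(\mu\|\pi_{t+1})\le\kappa,\\
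w_j-w_{j+1}&\ge\kappa+\mathbb E^\nu_s[Z_j-Z_{j+1}].
\end{aligned}$$
Here $\mu$ may depend on $i$ and $i'$.

For the first inequality, combine $U_{tm+1}\ge\mathcal T^\star V_t-\epsilon$ with (7). The term $-\epsilon$ cancels because, by (15),
$$\sum_{l=j}^{m-1}c_{k+1-l}=\epsilon+\gamma\sum_{l=j}^{m-1}c_{k-l}.$$
The second and third are (13) for $\mathcal R_t$ and $\mathcal R_{t-1}$, since $c_{k+1-l}=\gamma c_{k-l}$ for $0\le l<m$ with $l\ne j$. The fourth is (14) combined with (15). In each case clipping can only lower the right side.

*Step 3: deviation from the mean.* Let $f$ take values in $[0,1/3]$. The bound $e^z\le1+z+z^2$ for $|z|\le1$, together with (3) applied to $-3(f-\mathbb Ef)$, gives
$$-\log\mathbb Ee^{-f}\ge\mathbb Ef-\operatorname{Var}f,\qquad \mathbb E^\mu_sf\ge\mathbb Ef-\tfrac13\mathrm{KL}_s(\mu\|\pi_{t+1})-3\operatorname{Var}f .$$
Put $D=w-\mathbb EZ$ and $v=\max_i\operatorname{Var}Z_i$. Each difference $Z_i-Z_{i'}$ has variance at most $4v$. With $D$ in place of $w$, the four left sides in Step 2 are therefore at least
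$$y-v,\qquad -\epsilon/3-12v,\qquad -\kappa/3-12v,\qquad 2\kappa/3-12v,$$
respectively. Let $\rho=\epsilon/3+36v$. Splitting intervals at $j$ and $j+1$, we obtain
$$D_0\ge y-\rho,\qquad D_0-D_m\ge\kappa/3-\rho,\qquad D_i-D_{i'}\ge-\kappa/3-\rho\quad(i\le i').\tag{16}$$

*Step 4: the potential.* For each level $l=0,\dots,J-1$, cut $[0,m]$ at the multiples of $2^l$. Let $I$ range over the resulting intervals, counted once for each level at which they occur. For $I=[i,i']$ and $z\in\mathbb R^{m+1}$, write $z[I]=z_i-z_{i'}$. Note that $\sum_Iz[I]=J(z_0-z_m)$. Define
$$\Gamma(z)=z_0^2+\sum_Iz[I]^2,\qquad \Psi(z)=2z_0-z_m-\lambda\Gamma(z).$$
By binary expansion, each $[0,i]$ is tiled by at most $J$ of the intervals. The Cauchy–Schwarz inequality thus gives $z_i^2\le(J+1)\Gamma(z)\le2J\Gamma(z)$ for all $z$ and $i$.

If $\delta\ge z_0\ge\dots\ge z_m\ge0$, then $\lambda\Gamma(z)\le(2z_0-z_m)/6$, so
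$$\tfrac56z_0\le\Psi(z)\le2z_0.\tag{17}$$

Let $\psi_k=\min_s\Psi(\hat w_k(s))$. If $w_0\ge\delta$, then $\Psi(\hat w_{k+1}(s))\ge5\delta/6$ by (17). Suppose instead that $w_0<\delta$, so that $\hat w_{k+1}(s)=w$. Since $\Psi$ is a concave quadratic with $\Psi(0)=0$,
$$\Psi(\mathbb EZ)=\mathbb E\Psi(Z)+\lambda\,\mathbb E\Gamma(Z-\mathbb EZ)\ge\gamma\psi_k+84v.$$
Let $\omega=2\lambda\sum_Iw[I]\in[0,1/3]$. Differentiating $\Psi$ gives
$$\nabla\Psi(w)\cdot D=(1-2\lambda w_0)D_0+(1-\omega)(D_0-D_m)+2\lambda\sum_{I=[i,i']}w[I]\big((D_0-D_i)+(D_{i'}-D_m)\big).$$
All coefficients are nonnegative, and $1-2\lambda w_0\in[2/3,1]$. By (16),
$$\nabla\Psi(w)\cdot D\ge\tfrac23y+\tfrac13(1-3\omega)\kappa-(2+\omega)\rho\ge\tfrac23y-\tfrac79\epsilon-84v.$$
Concavity gives $\Psi(w)\ge\Psi(\mathbb EZ)+\nabla\Psi(w)\cdot D$, and the variance terms cancel. Combining the two cases and minimizing over $s$,
$$\psi_{k+1}\ge\min\Big\{\tfrac56\delta,\ \ \gamma\psi_k+(1-\gamma)\big(\tfrac23L-\tfrac79x\big)\Big\}.$$

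*Step 5: conclusion.* Let $M=\min\{\frac56\delta,\frac23L-\frac79x\}$. The recursion implies $(M-\psi_{k+1})_+\le\gamma(M-\psi_k)_+$, so $\liminf_k\psi_k\ge M$. On the other hand, (17) gives
$$\psi_k\le2\min_sw_{k,0}(s)=2\big(L+x-\|V^\star-U_k\|\big).$$
Thus $M\le2(L+x-L_\infty)$. Letting $L\downarrow L_\infty$ yields
$$\min\big\{\tfrac56\delta,\ \tfrac23L_\infty-\tfrac79x\big\}\le2x.$$
By hypothesis, $2x\le1/(1250J^2)<\frac56\delta$. Hence $L_\infty\le\frac{25}6x\le5x$. ∎

### A.3 Lower bounds and proof of Theorem 2

**Lemma 5.** *Always $\Lambda\ge\alpha x$. Moreover, let $m\ge2$, $\rho\in(0,1)$ and $\chi=\gamma x\tanh(\gamma x/2)$. Then*
$$\Lambda\ge\alpha H\big(\tfrac12(1-\rho)^2\chi-\log(1/\rho)\big).$$
*For $m=\infty$, the factor $\frac12(1-\rho)^2$ can be replaced by $1-\rho$.*

*Proof.* Take $\alpha=1$, three actions, deterministic transitions and full balls. We choose a positive policy $\pi^\star$ and set $r(s,a)=\log\pi^\star(a|s)$. Then $V^\star=0$. On the loss $u=-V$, the operator $\mathcal T^\mu$ acts by
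$$u(s)\mapsto\mathrm{KL}_s(\mu\|\pi^\star)+\gamma\,\mathbb E^\mu_su .$$
The Boltzmann policy is proportional to $\pi^\star(a|s)e^{-\gamma u(s_a)}$, where $s_a$ is the successor of $s$ under $a$.

Call a state *passive* if all its actions share one successor $s'$ and some action has $\pi^\star$-probability $e^{-\epsilon}$. There the Boltzmann policy is always $\pi^\star$, and the point mass on that action has divergence exactly $\epsilon$. So for $\epsilon_t(s)\in\{0,\epsilon\}$, the adversarial update is $u(s)\mapsto\epsilon_t(s)+\gamma u(s')$. One absorbing passive state with constant radius $\epsilon$ gives $\Lambda\ge x$.

*Two alternating states.* Let $G_n=x(1-\gamma^n)/(1-\gamma^m)$. We construct two states whose losses after $n$ steps of an iteration are $G_n$ and $x-G_n$. They exchange roles from one iteration to the next.

For $m=\infty$, take two absorbing passive states with initial losses $0$ and $x$. At each iteration, give radius $\epsilon$ to the one with loss $0$, and radius $0$ to the other.

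For $m<\infty$, take a cycle of passive states $i\to i+1$ on $\mathbb Z/2m\mathbb Z$. For $t\in\mathbb Z$, let $\epsilon_t(i)=\epsilon$ if $\lfloor i/m\rfloor\equiv t\pmod 2$, and $\epsilon_t(i)=0$ otherwise. The functions
$$u_k(i)=\sum_{l\ge0}\gamma^l\,\epsilon_{\lfloor(k-1-l)/m\rfloor}(i+l)$$
satisfy $u_{k+1}(i)=\epsilon_{\lfloor k/m\rfloor}(i)+\gamma u_k(i+1)$. They are therefore the intermediate losses of the run started at $u_0$.

Let $k=tm+n$ with $0\le n\le m$. If $t$ is even, the $l$-th term of $u_k(0)$ is nonzero exactly when $l\bmod m<n$. If $t$ is odd, it is nonzero exactly when $l\bmod m\ge n$. So $u_k(0)$ equals $G_n$ for even $t$ and $x-G_n$ for odd $t$. Since $u_k(0)+u_k(m)=x$, the states $0$ and $m$ have the required property.

*A state that keeps taking a costly exit.* Add a state $o$ with radius zero and initial loss $L\ge0$, to be chosen. One action stays at $o$, and the other two exit to the alternating states. Put
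$$g=\frac{1-\rho}{1+e^{-\gamma x}},\qquad Z_L=\rho e^{\gamma L}+2g,\qquad \pi^\star(\cdot|o)=\frac{(\rho e^{\gamma L},\,g,\,g)}{Z_L}.$$
Suppose an iteration starts with loss $L$ at $o$. The Boltzmann policy stays with probability $\rho$. It moves to the exit of loss $0$ with probability $g$, and to the exit of loss $x$ with probability $ge^{-\gamma x}$. It thus favors the exit that is about to deteriorate.

Let $L+D_n$ be the loss at $o$ after $n$ evaluation steps. The first step produces the loss $\log Z_L$. With $b(L)=L-\log Z_L$, linearity of evaluation gives
$$D_0=0,\qquad D_{n+1}=-b(L)+\gamma\rho D_n+(1-\rho)\chi\,G_n/x .$$
Consequently $D_m=0$ if and only if $b(L)=b^\star$, where
$$b^\star=(1-\rho)\chi\;\frac{\sum_{n<m}(\gamma\rho)^{m-1-n}\,G_n/x}{\sum_{n<m}(\gamma\rho)^n}\quad(m<\infty),\qquad b^\star=(1-\rho)\chi\quad(m=\infty).$$
For finite $m\ge2$ we have $G_{m-1}/x\ge(m-1)/m\ge1/2$, and the denominator is at most $1/(1-\rho)$. So $b^\star\ge\frac12(1-\rho)^2\chi$ in all cases.

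The function $b$ is continuous, with $b(0)\le0$ and $b(L)\to\infty$ as $L\to\infty$. Choose $L$ with $b(L)=b^\star$. The two exits have equal rewards, so the loss at $o$ equals $L$ after every iteration. Thus $\Lambda\ge L$. Finally, $Z_L\ge\rho e^{\gamma L}$ gives $(1-\gamma)L\ge b^\star-\log(1/\rho)$. ∎

**Proof of Theorem 2.** Since $\Phi_m$ is nondecreasing, Theorem 1 and Lemma 5 give $\alpha x\le\Lambda\le\alpha\Phi_m(x)$.

*Part (A).* If $m<H$, apply Lemma 4. If $m\ge H$, either hypothesis gives $x\le1/4$. Also $\gamma^m\le1/e$, so $\sqrt{x/(1-\gamma^m)}\le0.63$. Hence $\Phi_m(x)\le(1.63/0.75)^2x\le5x$.

*Part (B).* The upper bound follows from $\Phi_m(x)\le xH$. If $\gamma<0.9$, then $\Lambda\ge\alpha x\ge\alpha xH/10$. If $\gamma\ge0.9$ and $x\ge10$, then $\chi\ge0.89x$. Lemma 5 with $\rho=1/8$ gives
$$\Lambda\ge\alpha H(0.34x-\log8)\ge\alpha xH/10 .$$

*Part (C).* For $m=1$ we have $H-\beta=1$, so $\Lambda=\alpha x$. For $m=\infty$, the second entry of (8) equals $(1-\sqrt x)^{-2}$, which gives the upper bound. The lower bound is Lemma 5 with $\rho=1/\chi$. ∎
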